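\documentclass[abstract=on]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\tc}{\mathrm{tc}}
\newcommand*{\XB}{X^{\mathrm{BFS}}}
\newcommand*{\XD}{X^{\mathrm{DFS}}}
\newcommand*{\tB}{t^{\mathrm{BFS}}}
\newcommand*{\tD}{t^{\mathrm{DFS}}}
\newcommand*{\cD}{\mathcal{D}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The BFS vs.\ DFS Decision Boundary: Analytical Results for Multiple Goal
Levels, Randomly Wired Layered Graphs, and Random Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Breadth-first search (BFS) tends to be faster when goals are shallow, and
depth-first search (DFS) when they are deep. Everitt and Hutter approximated the
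crossover in expected runtime for complete trees with one goal level, and left
the case of several goal levels open. We prove three results in their model of
independent goals. First, for one goal level, we give exact runtimes in layered
graphs whose levels are wired together at random. Second, for goals on any number
of levels, we give closed forms that are correct up to a constant factor, and
hence locate the crossover up to a bounded number of levels. This holds for
complete trees, and for randomly wired graphs with out-degree $b$, bounded
in-degree and level sizes of order $\beta^k$, where $1<\beta<b$. Third, we find
the asymptotically sharp crossover in critical aperiodic Galton--Watson trees
with finite offspring variance $\sigma^2>0$ and $n$ nodes, for one goal level $g$
with $g\to\infty$ and $g=O(\sqrt n)$. For a fixed goal probability $p$ it lies at
$g\sim(24(1-p)n/(5\sigma^4p))^{1/3}$. The threshold of order $\sqrt n$ that
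Dimitrov, Minchev and Zhuang found for one target in ordered trees is the
limiting case of rare goals.
\end{abstract}

\section{Introduction}

A solver for a planning or reasoning task must often commit to a search order
while knowing only the rough shape of its search space and roughly how deep the
solutions lie. The simplest such choice is between \emph{breadth-first search
(BFS)} and \emph{depth-first search (DFS)}. \citet{EH} turned it into a
mathematical question. Let every node on level $k$ be a goal independently with
probability $p_k$. Which method explores fewer nodes on average?

Their main results are runtime estimates and a \emph{decision boundary} derived
from them. Take a complete $b$-ary tree of depth $D$ with goals only on level
$g$. Let $\tc$ be the expected position of the first goal on that level, given
that there is one, and let $\gamma=\frac12\log_b(\tc-1)$. Given their
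approximation of DFS runtime,
\begin{equation}\label{eq:eh}
  \text{BFS wins if } g<\tfrac D2+\gamma,\qquad
  \text{DFS wins if } g>\tfrac D2+\gamma+\tfrac12 .
\end{equation}
This leaves three questions:
\begin{itemize}
\item Is there a closed-form boundary when goals lie on several levels?
  Everitt and Hutter report that they did not find one.
\item How far does the boundary move when several paths lead to the same node?
\item Where is it in irregular trees with many dead ends?
\end{itemize}
We answer the first two for complete trees and a class of randomly wired layered
graphs (Section~\ref{sec:mgl}), and the third for size-conditioned
Galton--Watson trees with one goal level (Section~\ref{sec:gw}).
Section~\ref{sec:sgl} gives an exact and more general form of \eqref{eq:eh}.
Earlier work is reviewed in Section~\ref{sec:lit}, definitions and quoted
results are in Section~\ref{sec:prelim}, and Section~\ref{sec:end} concludes.

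\subsection{Informal Overview of Results}

With one goal level, DFS \emph{saves} nodes above that level and \emph{wastes}
nodes below it. We compute both expectations for arbitrary level sizes and
degrees, provided that the levels are wired together at random. In complete
trees this closes the gap in \eqref{eq:eh}: when $g$ and $D-g$ are large, the
true boundary is at the upper end of the gap.

With several goal levels, the comparison rests on two levels. BFS depends on
$\bar g$, an exponential average of the level of the shallowest goal. DFS depends
on $h$, roughly the level to which it must backtrack before the subtree below it
is expected to hold a goal. Consider a complete tree in which the first descent
of DFS is likely to fail and $h\le D-\log_bD$. Up to a bounded number of levels,
the boundary is
\[
  \bar g+h=D .
\]
The general theorem needs neither side condition. It also covers randomly wired
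graphs with bounded in-degree in which every node has $b$ children, but the levels
grow only at a rate $\beta\in(1,b)$. For one goal level with goal probability
$p\le\frac12$, the boundary is then within a bounded distance of
\[
  \frac{D\ln b+\ln(1/p)}{\ln b+\ln\beta},
\]
as long as this is at most $D$. Path redundancy thus moves the boundary in favour
of BFS by a number of levels proportional to $D$.

Uniformly random trees behave differently. With $n$ nodes their height is of
order $\sqrt n$, and for a single target the crossover is known to be of the same
order. We show that it drops to order $n^{1/3}$ when a fixed fraction of the goal
level are goals, and we find the constant. We also determine how the boundary
passes from one scale to the other as goals become rare.

\section{Literature Review and Contribution}\label{sec:lit}

\subsection{Literature Review}

\paragraph{BFS versus DFS}
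\citet{EH} obtain exact expressions for BFS. For DFS they give approximations in
complete trees, and approximate upper and lower bounds in graphs where the first
descent is unlikely to meet a goal. They observe in a grammar problem that
higher connectivity delays the crossover.

The closest later work is by \citet{DMZ}. They draw a single target uniformly
from all level-$g$ nodes of all ordered trees with $n$ edges. They find exact
average runtimes, and prove that for each $n$ there is a unique threshold level.
It is asymptotic to $x_0\sqrt n$, where $x_0\approx0.789004$. Using the
occupation measure of the Brownian excursion, they extend their BFS asymptotics
to other Galton--Watson trees. Their threshold theorem concerns ordered trees and
one target.

\paragraph{Other average-case analyses}
Backtracking under probabilistic assumptions was studied by \citet{SS} and
\citet{Nicol}, and DFS in random digraphs by \citet{JJ}. \citet{PV} and
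\citet{Platnick} compare BFS with restarting random walks. \citet{Asai} bounds the
expected runtime of greedy best-first search with a noisy heuristic.

\subsection{Our Contribution}

Theorem~\ref{th:mgl} replaces the multiple goal level approximation of
\citet{EH} by a proved estimate that is uniform in the goal probabilities. It
yields the missing decision boundary, and shows that the earlier approximation
can be wrong by a factor exponential in $D$. Theorem~\ref{th:gw} extends the
asymptotic threshold of \citet{DMZ}, for $g\to\infty$ and $g=O(\sqrt n)$, from one
target to every goal probability. It also extends it from ordered trees to all
critical aperiodic Galton--Watson trees of finite variance. To our knowledge,
these boundaries are new.

Several ideas are borrowed. The BFS formulas, and the decomposition of DFS along
its first descent, are from \citet{EH}. For trees, random wiring is the
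exchangeability assumption of \citet{Cannings} with varying population size.
That the DFS stack in a Galton--Watson tree is about $\sigma^2/2$ times the depth
is known from \citet{MM}; we prove the averaged form that we need.

\section{Preliminaries}\label{sec:prelim}

\subsection{Search Problems}

A \emph{layered graph} is a finite directed graph whose nodes are divided into
levels $0,\dots,D$. Level $0$ consists of the root, every edge goes from some
level $k$ to level $k+1$, and every node but the root has a parent. Each node has
an ordered list of distinct children. We write $Z_k$ for the size of level $k$
and $N$ for the number of nodes.

\begin{definition}[Randomly wired graph]
Start from any layered graph. Independently for each level, redistribute the child
lists among the nodes of that level by a uniformly random permutation. The result
is a \emph{randomly wired graph}.
\end{definition}

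Random wiring preserves the level sizes and the in- and out-degree statistics of
each level. It turns trees into trees, and leaves a complete tree unchanged up to
isomorphism.

Nodes on level $k$ are goals with probability $p_k=1-q_k$, independently of each
other and of the wiring. Let $\Gamma$ be the event that a goal exists.

\subsection{Basic Search Algorithms}

We consider the graph search versions of BFS and DFS, which explore no node
twice. The \emph{runtimes} $\XB$ and $\XD$ count the nodes explored up to and
including the first goal. Both equal $N+1$ if there is no goal. Let
\[
  \tB=\E[\XB\mid\Gamma],\qquad \tD=\E[\XD\mid\Gamma].
\]
A method \emph{wins} if its expectation is strictly smaller. The runtimes agree
outside $\Gamma$, so the conditioning does not affect the winner.

Describe a path from the root by its sequence of child indices. Order paths
lexicographically, with a prefix before its extensions, and order nodes by their
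least paths. The following fact is standard.

\begin{lemma}[Search order]\label{le:order}
In a layered graph the least paths form a spanning tree, the \emph{search tree}.
DFS explores the nodes in the above order, and BFS explores each level in the
above order. The order of level $k$ depends only on the child lists of levels
$0,\dots,k-1$.
\end{lemma}

\begin{proof}
All paths to a node have the same length, so a prefix of a least path is a least
path. Without a visited set, DFS would enumerate all paths lexicographically. As
the graph is acyclic, a node that is met again has already had all its
descendants explored. Skipping it therefore does not change the order of first
visits. The claim for BFS follows by induction on the level, and the last claim
is immediate.
\end{proof}

\subsection{Probability Theory}\label{sec:prob}

Let $\tc(p,m)$ be the mean of a geometric variable on $\{1,2,\dots\}$ with success
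probability $p$, conditioned to be at most $m$. The least element of a uniformly
random $a$-element subset of $\{1,\dots,m\}$ has mean $(m+1)/(a+1)$. We write $C$
and $c$ for positive constants that may change from line to line, and
$f\asymp f'$ for $cf'\le f\le Cf'$.

\paragraph{Galton--Watson trees}
The rest of this subsection is used only in Section~\ref{sec:gw}. Let $\xi$ be an
offspring variable with mean $1$ and variance $\sigma^2\in(0,\infty)$, whose
support has greatest common divisor $1$. Let $T$ be the Galton--Watson tree, $P$
its law, and $P_n$ its law given $|T|=n$. Examples of $P_n$ are uniform ordered
trees ($\sigma^2=2$), uniform binary trees ($\sigma^2=\frac12$), and uniform rooted
labelled trees with randomly ordered children ($\sigma^2=1$). Put
\[
  \mu_k=\sigma^2k/2,\qquad u_m(z)=P(\xi_1+\dots+\xi_m=m-z),
\]
where the $\xi_i$ are independent copies of $\xi$. We use the following results.

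\begin{description}
\item[(F1)] The probability that $z\ge1$ independent copies of $T$ have $m$ nodes
  in total is $\frac zm u_m(z)$. This is also the probability that a walk with
  steps $\xi_i-1$ first hits $-z$ at time $m$ \citep{Dwass}. By the local limit
  theorem, $\sigma\sqrt{2\pi m}\,u_m(z)=e^{-z^2/(2\sigma^2m)}+o(1)$ uniformly in
  $z$. In particular $P(|T|=n)=u_n(1)/n\asymp n^{-3/2}$ for large $n$.
\item[(F2)] As $k\to\infty$, $P(Z_k>0)\sim1/\mu_k$, and $Z_k/\mu_k$ given $Z_k>0$
  converges in law to a standard exponential variable
  \citep[Kolmogorov and Yaglom; see][]{LPP}.
\item[(F3)] Let $\hat P$ give weight $P(T=\tau)$ to each pair of a tree $\tau$ and
  a marked node on its level $g$. This is a probability measure. Call the path to
  the marked node the \emph{spine}. Under $\hat P$, the $g$ strict ancestors of
  the marked node have independent offspring numbers with law $jP(\xi=j)$, and
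  the spine continues through a uniformly chosen child. The other children and
  the marked node are roots of independent copies of $T$ \citep{LPP,ADJ}.
\item[(F4)] If $g=o(\sqrt n)$, the laws of the tree cut off below level $g$ under
  $P_n$ and $\hat P$ have total variation distance $o(1)$
  \citep[Theorem~5]{Kersting}.
\item[(F5)] Let $L$ be the occupation density of a Brownian excursion of duration
  $1$. It is continuous, and $\E L(s)=4se^{-2s^2}$. Under $P_n$, the process
  $Z_{\lfloor s\sqrt n/\sigma\rfloor}/(\sigma\sqrt n)$, $s\ge0$, converges in law
  to $L(s/2)/2$ in the Skorokhod topology (\citealp{DG};
  \citealp[Theorem~1]{Kersting}). Moreover, $\E_n\max_kZ_k^2=O(n)$
  \citep[Corollary~1.3]{ADJ}.
\item[(F6)] Sum $\XB-\XD$ over all ordered trees with $m$ edges and all choices
  of a single goal on level $g\sim x\sqrt m$, where $x>0$. The sum, divided by
  $4^m$, tends to
  \[
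    \frac{x}{\sqrt\pi}\Big(e^{-x^2}-2\int_1^2e^{-x^2y^2}\,dy\Big).
  \]
  This is negative for $x<x_0$ and positive for $x>x_0$, where
  $x_0\approx0.789004$ \citep[Theorems~1.2, 2.2 and~3.1]{DMZ}.
\end{description}

\section{A Single Goal Level}\label{sec:sgl}

\paragraph{The model}
Take any randomly wired graph, with goals only on level $g\ge1$ and goal
probability $p=1-q\in(0,1)$. Let $Z=Z_g$. Let $U=\sum_{k<g}Z_k$ and
$V=\sum_{k>g}Z_k$ count the nodes above and below the goal level. For a node $v$
below it, let $B_v$ be the number of ancestors of $v$ on level $g$.

On $\Gamma$, let $Y$ be the position of the first goal on level $g$. For $k<g$,
let $A_k$ be the number of level-$k$ nodes that are ancestors of a goal, and let
$R_k$ be the position of the first of them. The number of \emph{saved} nodes is
$S=\sum_{k<g}(Z_k-R_k)$. The number $W$ of \emph{wasted} nodes is the number of
nodes below level $g$ that descend from one of its first $Y-1$ nodes. Outside
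$\Gamma$, put $S=W=0$.

\paragraph{Exact runtimes}
As in \citet{EH}, $\XB=U+Y$ on $\Gamma$, so $\tB=U+\tc(p,Z)$. The next theorem
therefore determines $\tD$.

\begin{theorem}[DFS runtime for a single goal level]\label{th:sgl}
In a randomly wired graph with a single goal level, $\XB-\XD=S-W$, and
\begin{align*}
  \E[S\mid\Gamma]&=\sum_{k<g}\Big(Z_k-
     \E\Big[\frac{Z_k+1}{A_k+1}\,\Big|\,\Gamma\Big]\Big),\\
  \E[W\mid\Gamma]&=\sum_{v\text{ below level }g}
     \Big(1-\E\Big[\tbinom{Z-B_v}{Y-1}\big/\tbinom{Z}{Y-1}\,\Big|\,\Gamma\Big]\Big).
\end{align*}
In particular $(U-g)/2\le\E[S\mid\Gamma]\le U-g$. In a tree,
$\E[W\mid\Gamma]=(\tc(p,Z)-1)V/Z$.
\end{theorem}

\begin{proof}
The least path to the first goal passes through position $R_k$ on each level
$k<g$, since otherwise a smaller path would lead to a goal. By
Lemma~\ref{le:order}, DFS thus explores $R_k$ nodes on level $k<g$ and $Y$ nodes
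on level $g$. A deeper node precedes the first goal exactly when some path to it
passes through one of the first $Y-1$ nodes of level $g$. Hence
$\XD=\sum_{k<g}R_k+Y+W$ on $\Gamma$, which gives the first claim.

Fix $k<g$, and condition on the goals and on all permutations except that of
level $k$. This determines $\Gamma$, the order of level $k$, and which $A_k$ of
its child lists lead to a goal. These lists go to a uniformly random set of
nodes, so $R_k$ has conditional mean $(Z_k+1)/(A_k+1)$.

Similarly, condition on everything except the permutation of level $g$. Then $Y$
and $B_v$ are determined, and the level-$g$ ancestors of $v$ form a uniformly
random set of size $B_v$. It avoids the first $Y-1$ nodes with probability
$\binom{Z-B_v}{Y-1}/\binom{Z}{Y-1}$.

The bounds follow from $1\le A_k\le Z_k$. In a tree $B_v=1$, so $v$ is wasted with
conditional probability $(Y-1)/Z$.
\end{proof}

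\paragraph{Decision boundary}
The half-level gap in \eqref{eq:eh} corresponds to a factor $b$ in runtime. A
factor $2$ suffices for arbitrary level sizes, and in complete trees the gap can
be closed.

\begin{corollary}[Decision boundary for a single goal level]\label{co:sgl}
Let $y=\tc(p,Z)-1$. In a randomly wired tree, BFS wins if $U-g<yV/Z$, and DFS wins
if $U-g>2yV/Z$. In the complete $b$-ary tree, $b\ge2$, there is a
$\theta\in[0,1]$ such that
\[
  (b-1)(\tB-\tD)=b^g-1-(b-1)g-y\,(b^{D-g+1}-b+\theta).
\]
Hence for every $\varepsilon>0$, once $g$ and $D-g$ are large enough in terms of
$b$ and $\varepsilon$, BFS wins if $g\le\frac{D+1}2+\gamma-\varepsilon$ and DFS
wins if $g\ge\frac{D+1}2+\gamma+\varepsilon$.
\end{corollary}

\begin{proof}
The first claim is immediate from Theorem~\ref{th:sgl}. In the complete tree,
$U=(b^g-1)/(b-1)$ and $V/Z=(b^{D-g+1}-b)/(b-1)$. Also
$R_k-1=\lfloor(Y-1)/b^{g-k}\rfloor$, so $0\le U-g-S\le(Y-1)/(b-1)$ on $\Gamma$.
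This gives the formula. Its right-hand side is
$(1-o(1))b^g-(1-o(1))b^{D-g+1+2\gamma}$, uniformly in $p$.
\end{proof}

\section{Multiple Goal Levels}\label{sec:mgl}

We now allow goals on any number of levels, and treat trees and graphs together.

\paragraph{The model}
Fix an integer $b\ge2$ and reals $\beta\in(1,b]$ and $\kappa\ge1$.

\begin{definition}[$(b,\beta)$-graph]
A \emph{$(b,\beta)$-graph} is a randomly wired graph in which every node above
level $D$ has exactly $b$ children, every node has at most $\kappa$ parents, and
$\beta^k/\kappa\le Z_k\le\kappa\beta^k$ for all $k\le D$. If $\beta=b$, we require
it to be the complete $b$-ary tree.
\end{definition}

In the terminology of \citet{EH}, $b$ is the local and $\beta$ the global
branching factor. Examples exist for every $\beta$ and $D$, with $\kappa=b+1$: take
$Z_k=\lceil b\beta^{k-1}\rceil$ for $k\ge1$, and fill the child lists by running
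cyclically through the next level. In this section all constants depend only on
$b$, $\beta$ and $\kappa$, unless stated otherwise.

The goal probabilities $p_1,\dots,p_D\in[0,1)$ are arbitrary, but not all zero. We
take $p_0=0$, since both methods test the root first.

\paragraph{Notation}
Let $\lambda_k=-\ln q_k$ and $Q_k=q_0\cdots q_{k-1}$. Define
\[
  Q=Q_{D+1},\qquad \ell=\sum_{k=0}^DQ_k,\qquad
  H_j=\sum_{k>j}\lambda_kb^{k-j},\qquad h=\min\{j\ge0:H_j\le1\}.
\]
The first descent of DFS fails with probability $Q$, and explores $\ell$ nodes on
average. For small $p_k$, the number $H_j$ is about the expected number of goals
below a level-$j$ node of a complete tree. Note that $H_D=0$ and
$H_j\ge bH_{j+1}$.

\subsection{DFS Analysis}

\begin{theorem}[DFS runtime for multiple goal levels]\label{th:mgl}
In a $(b,\beta)$-graph, uniformly in $D$ and in the goal probabilities,
\[
  \tD\asymp\ell+Q\min\{b^{D-h},\beta^D\}.
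\]
\end{theorem}

The idea is that paths rarely collide before DFS has seen a constant fraction of
the graph. Until then, the graph can be compared with a complete tree from which
a few branches have been removed independently.

\paragraph{Sets of nodes}
Let $\delta_j$ be the first node of level $j$, so that $\delta_0,\dots,\delta_D$ is
the first descent. Let $\cD_j$ consist of $\delta_j$ and its descendants. By
Lemma~\ref{le:order}, $\cD_j$ is the subtree of $\delta_j$ in the search tree, and
it meets each level in an initial segment. DFS explores
$I_j=\{\delta_0,\dots,\delta_D\}\cup\cD_j$ before any other node. Let $\cE_j$ be
the event that $I_j$ contains no goal.

Let $\varepsilon\in(0,1/(2\kappa)]$ be a constant, to be fixed in the next lemma.
If $\varepsilon\beta^D<1$, then $D$ is bounded, and both sides in
Theorem~\ref{th:mgl} lie between $1$ and a constant. So assume
$\varepsilon\beta^D\ge1$, and let $d$ be the least level with
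$b^{D-d}\le\varepsilon\beta^D$. Then $1\le d\le D$ and
$b^{D-d}\asymp\beta^D\asymp N$. For $d\le k\le D$,
\begin{equation}\label{eq:sparse}
  \frac{b^{k-d}}{Z_k}\le\kappa\varepsilon\Big(\frac\beta b\Big)^{D-k}\le\frac12 .
\end{equation}

Let $\cT$ be a complete $b$-ary tree with levels numbered $d,\dots,D$. We call its
elements \emph{vertices}, to distinguish them from the nodes of the graph. A
vertex is a sequence of child indices, and following it from $\delta_d$
\emph{leads to} a node.

\begin{lemma}[Few collisions]\label{le:coupling}
If $\varepsilon$ is small enough, the wiring can be coupled with mutually
independent marks \emph{open} or \emph{closed} on the vertices of $\cT$, with
wiring and marks independent of the goals, so that the following hold.
\begin{enumerate}
\item Along any path from the root of $\cT$, the probabilities of being closed
  sum to at most $1/(4b)$.
\item Call a vertex \emph{reached} if each of its strict ancestors is open or lies
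  on the leftmost path. Distinct reached vertices lead to distinct nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
For the complete tree, let all vertices be open. Now suppose $\beta<b$. Call a node
\emph{clean} if it shares no child with an earlier node of its level. Each
$\delta_k$ is clean. All $b$ children of a clean node are its children in the
search tree. The \emph{address} of a node of $\cD_d$ is the vertex given by its
search tree path from $\delta_d$.

Condition on the permutations above level $d$. Go through the vertices on levels
$d,\dots,D-1$, level by level and from left to right. If the current vertex is the
address of a node, reveal the child list of that node. Whether it is an address is
determined by the lists revealed on earlier levels.

When a node on level $k$ is treated, the lists already revealed on that level are
exactly those of the earlier nodes. There are fewer than $b^{k-d}$ of them. By
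\eqref{eq:sparse}, the new list is uniform among at least $Z_k/2$ remaining lists.
At most $b\kappa\,b^{k-d}$ of these meet a revealed list. Given the past, the node
therefore fails to be clean with probability at most
\[
  \eta_k=2b\kappa\,b^{k-d}/Z_k .
\]
By \eqref{eq:sparse}, $\sum_k\eta_k\le2b\kappa^2\varepsilon/(1-\beta/b)$. Choose
$\varepsilon$ so that this is at most $1/(4b)$.

Close the vertex if its node is not clean, and otherwise use an extra coin to
bring the conditional probability of closing up to exactly $\eta_k$. Close a
vertex that is not an address with probability $\eta_k$, using a fresh coin. Leave
level $D$ open. Each mark has a fixed law given all earlier marks, so the marks
are independent.

If an address is open or leftmost, its node is clean, so all its children are
addresses. By induction every reached vertex is an address. Distinct addresses
lead to distinct nodes.
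\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mgl}]
Let $m=\max\{h,d\}$. Then $H_m\le1$ and $b^{D-m}\asymp\min\{b^{D-h},\beta^D\}$.

\emph{Lower bound.}
Every level $k\ge1$ has at least $b$ nodes. Together with \eqref{eq:sparse}, this
shows that $I_m$ contains at most half of each such level. Given the wiring, there
is thus a goal outside $I_m$ with probability at least
\[
  1-\prod_kq_k^{Z_k/2}=1-\sqrt{1-P(\Gamma)}\ge P(\Gamma)/2,
\]
independently of the goals in $I_m$. Hence $P(\XD>k\mid\Gamma)\ge Q_k/2$ for
$0\le k\le D$, and so $\tD\ge\ell/2$.

Given the wiring, $\cE_m$ has probability at least $Qe^{-H_m}\ge Q/e$, and on
$\cE_m$ all of $\cD_m$ is explored. Thus $\tD\ge\frac Q{2e}\E|\cD_m|$. There are
$b^{D-m}$ leaves in the subtree of the leftmost level-$m$ vertex of $\cT$, and
each is reached with probability at least $1-1/(4b)$. Lemma~\ref{le:coupling}
gives $\E|\cD_m|\ge b^{D-m}/2$, which completes the lower bound.

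\emph{Upper bound.}
Suppose first that $P(\Gamma)<\frac12$, that is, $\sum_k\lambda_kZ_k<\ln2$. Then
$Q>\frac12$, and $H_d<1$ by \eqref{eq:sparse}. So $m=d$ and
$\tD\le N\le CQb^{D-m}$.

If $P(\Gamma)\ge\frac12$, it suffices to bound the unconditional expected number
of explored nodes. For $d\le j<m$, consider the subtree of $\cT$ rooted at the
second child of the leftmost level-$j$ vertex. Give each of its level-$k$ vertices
weight $\lambda_k$, and let $M_j$ be the total weight of its reached vertices. The
$M_j$ depend on disjoint sets of marks, so they are independent. Moreover,
\[
  0\le M_j\le H_j/b,\qquad \E M_j\ge\Big(1-\frac1{4b}\Big)H_j/b .
\]
Bounding $e^{-s}$ by its chord on $[0,H_j/b]$ gives
$\E e^{-M_j}\le\frac1{4b}+e^{-H_j/b}$.

If such a $j$ exists, then $m=h$, and so $H_j\ge b^{m-1-j}H_{m-1}>b^{m-1-j}$.
Thus $\E e^{-M_j}\le1/(2b)$ for all but a bounded number of $j$. The vertices
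counted by $M_i,\dots,M_{m-1}$ lead to distinct nodes of $\cD_i$, none of which is
on the first descent. Therefore
\[
  P(\cE_i)\le Q\prod_{j=i}^{m-1}\E e^{-M_j}\le CQ\,(2b)^{-(m-i)}
  \qquad(d\le i\le m).
\]
For $i>m$ we use $P(\cE_i)\le Q$.

The first descent $I_D$ contributes $\ell$ to the expectation. The set
$I_{i-1}\setminus I_i$ has at most $2b^{D-i+1}$ nodes, and is entered only on
$\cE_i$. The complement of $I_d$ has at most $N\le Cb^{D-d}$ nodes, and is entered
only on $\cE_d$. The expected number of explored nodes is thus at most
\[
  \ell+C\sum_{i=d}^Db^{D-i}P(\cE_i)
  \le\ell+CQb^{D-m}\Big(\sum_{i\le m}2^{i-m}+\sum_{i>m}b^{m-i}\Big)
  \le\ell+CQb^{D-m}.\qedhere
\]
\end{proof}

\subsection{BFS Analysis}

Following \citet{EH}, we condition on the level $G$ of the shallowest goal. Its law
is $P(G=k)=(1-q_k^{Z_k})\prod_{j<k}q_j^{Z_j}$. Define the \emph{effective goal
level}
\[
  \bar g=\log_\beta\sum_{k=1}^D\beta^kP(G=k\mid\Gamma).
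\]
With a single goal level $g$ we have $\bar g=g$. On $\Gamma$,
$Z_{G-1}\le\XB\le Z_0+\dots+Z_G$, and hence $\tB\asymp\beta^{\bar g}$.

\begin{corollary}[Decision boundary for multiple goal levels]\label{co:mgl}
There is a constant $C=C(b,\beta,\kappa)$ such that the following holds in every
$(b,\beta)$-graph. BFS wins if $\bar g<f-C$ and DFS wins if $\bar g>f+C$, where
\[
  f=\log_\beta\big(\ell+Q\min\{b^{D-h},\beta^D\}\big).
\]
In particular:
\begin{enumerate}
\item In a complete tree with $Q\ge\frac12$ and $h\le D-\log_bD$, BFS wins if
  $\bar g+h<D-C$, and DFS wins if $\bar g+h>D+C$.
\item For a single goal level $g$ with goal probability $p\le\frac12$, BFS wins if
  $g<\min\{g_0,D\}-C$, and DFS wins if $g>g_0+C$, where
  \[
    g_0=\frac{D\ln b+\ln(1/p)}{\ln b+\ln\beta}.
  \]
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\tB/\tD\asymp\beta^{\bar g-f}$. In case 1, $\ell\le D+1\le2b^{D-h}$, so
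$f=D-h+O(1)$.

In case 2, $Q\asymp1$, $\ell\asymp D$ and $\lambda_g\asymp p$, so
$b^{-h}\asymp\min\{1,b^{-g}/p\}$. Hence
$\tD\asymp D+\min\{b^{D-g}/p,\beta^D\}$. The ratio of $\beta^g$ to $b^{D-g}/p$ is
$(b\beta)^{g-g_0}$. Finally, $g_0\ge D/2$ gives $D=O(\beta^{g_0})$. Both claims
follow after enlarging $C$.
\end{proof}

\paragraph{Discussion}
For binary trees, \citet{EH} approximate the expected DFS runtime by
$2^{D+1}\big(P(\Gamma)/\sum_k\lambda_k2^k+1-P(\Gamma)\big)$. Fix any
$p\in(0,\frac12)$, and let $p_k=p$ for $1\le k\le D/2$ and $p_k=0$ otherwise. With
constants depending on $p$, their expression is of order $2^{D/2}$. On the other
hand $\ell=O(1)$, $Q\asymp(1-p)^{D/2}$ and $h=D/2+O(1)$, so the true order is
$(2-2p)^{D/2}$. Thus the approximation can fail by an exponential factor however
small the fixed $p$ is.

\section{Random Trees}\label{sec:gw}

\paragraph{The model}
The tree has the law $P_n$ of Section~\ref{sec:prob}. There is a single goal level
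$g=g_n\to\infty$, with goal probability $p=p_n\in(0,1)$. We keep the notation of
Section~\ref{sec:sgl}, although $U$, $Z$ and $V$ are now random. Put
\[
  \mu=\mu_g=\sigma^2g/2,\qquad \Delta=\E_n[\XB-\XD]=\E_nS-\E_nW .
\]
DFS wins if $\Delta>0$, and BFS wins if $\Delta<0$. The probability of a tree
depends only on its out-degrees. Given the multiset of out-degrees on each level,
the tree is therefore randomly wired, and Theorem~\ref{th:sgl} applies
conditionally.

For $x>0$, let $\Theta_x$ be the time that the excursion of (F5) spends above
height $x/\sqrt2$, and let $\Lambda_x=L(x/\sqrt2)/(\sqrt2\,x)$. With
$\varphi(y)=(1-e^{-y})/y$ and $\varphi(0)=1$, define
\[
  \Phi_x(a)=\E\big[\varphi(a\Lambda_x)(1-\Lambda_x)\Theta_x\big],\qquad a\ge0 .
\]
This function does not depend on the offspring law.

\begin{theorem}[Decision boundary in random trees]\label{th:gw}
Let $\xi$ have mean $1$, variance $\sigma^2\in(0,\infty)$ and aperiodic support,
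and let $g\to\infty$. The following hold for all large $n$.
\begin{enumerate}
\item[(a)] Suppose $g=o(\sqrt n)$, and let
  \[
    r_n=\frac{5\sigma^4p\,g^3}{24(1-p)\,n}.
  \]
  BFS wins if $\limsup r_n<1$, and DFS wins if $\liminf r_n>1$.
\item[(b)] Suppose $\sigma g/\sqrt{2n}\to x\in(0,\infty)$. If $x<x_0$, then
  $\Phi_x$ has a unique zero $a^*(x)$, which is positive. Put $a^*(x_0)=0$. For
  $x\le x_0$, BFS wins if $\limsup p\mu<a^*(x)$, and DFS wins if
  $\liminf p\mu>a^*(x)$. For $x>x_0$, DFS wins whatever the sequence $p$.
\end{enumerate}
In particular, for fixed $p$ and among levels with $g\to\infty$ and
$g=O(\sqrt n)$, the boundary is asymptotic to
\[
  \Big(\frac{24(1-p)\,n}{5\sigma^4p}\Big)^{1/3}.
\]
\end{theorem}

Part (a) is proved by estimating the saved and wasted nodes separately. Part (b)
compares the DFS stack with the size of the goal level. We first prepare the
estimates.

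\subsection{Saved and Wasted Nodes}

For a node $v$, let $T_v$ be its subtree. Let $K_v$ be the total number of later
siblings of $v$ and of its ancestors. These are the nodes waiting on the DFS stack
when $v$ is explored.

\begin{lemma}[Spine estimates]\label{le:spine}
If $g=O(\sqrt n)$, then $\E_nZ_k\le(1+o(1))(1+\sigma^2k)$ uniformly in $k\le g$,
and
\[
  \E_n\sum_{v\text{ on level }g}|K_v+1-\mu|\,|T_v|=o(ng).
\]
\end{lemma}

\begin{proof}
The first calculation is standard \citep[cf.][]{ADJ}. Under $\hat P$, the tree
consists of the $g$ strict ancestors of the marked node and $M$ independent copies
of $T$, where $\hat\E M=1+\sigma^2g$. By (F1),
\[
  \E_nZ_g=\frac{\hat P(|T|=n)}{P(|T|=n)}
  =\frac n{n-g}\,\hat\E\Big[M\,\frac{u_{n-g}(M)}{u_n(1)}\Big].
\]
The local limit theorem gives $\sup_zu_{n-k}(z)\le(1+o(1))u_n(1)$ uniformly in
$k\le g$. The first claim follows, with $k$ in place of $g$.

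Let $K$ be the stack size at the marked node. Given the spine and $|T|=n$, the $M$
subtrees are exchangeable, so that of the marked node has mean size $(n-g)/M$. The
second expectation therefore equals
\[
  n\,\hat\E\Big[|K+1-\mu|\,\frac{u_{n-g}(M)}{u_n(1)}\Big]
  \le Cn\,\hat\E|K+1-\mu| .
\]
By (F3), $K$ is a sum of $g$ independent, identically distributed variables with
mean $\sigma^2/2$. The law of large numbers in $L^1$ gives $\hat\E|K+1-\mu|=o(g)$.
\end{proof}

\begin{lemma}[Wasted nodes]\label{le:waste}
If $g=O(\sqrt n)$, then $\E_nW\le Cn/(p\mu)$ with $C$ independent of $p$. If
$g=o(\sqrt n)$, then $\E_nW\sim qn/(p\mu)$ when $pg\to\infty$, and
$\E_nW\ge cnpg$ for large $n$ when $pg$ is bounded.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:sgl}, $\E_nW=\E_n[\omega(Z)V/Z;\,Z\ge1]$, where
\[
  \omega(z)=\sum_{i<z}ipq^i=\frac qp\Big(1-q^{z-1}\big(1+(z-1)p\big)\Big)\le\frac qp .
\]
Let $\mathcal F$ denote the tree cut off below level $g$. When $Z\ge1$ and
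$U+Z\le n$, (F1) gives $P(|T|=n\mid\mathcal F)=\frac Z{n-U}u_{n-U}(Z)$. Passing to
the unconditioned tree,
\begin{equation}\label{eq:waste}
  \E_nW=n\,\E[\omega(Z)\rho;\,Z\ge1],\qquad
  \rho=\frac{n-U-Z}{n-U}\cdot\frac{u_{n-U}(Z)}{u_n(1)},
\end{equation}
with $\rho=0$ if $U+Z>n$. On $\{U\le n/2\}$ we have $\rho\le C$.

To treat $U>n/2$, split the walk of (F1) at its first visit to $-Z$. This gives
$u_{n-U}(Z)=\sum_{i\le n}P(|T|=i\mid\mathcal F)\,u_{n-i}(0)$. As $|T|\ge U$,
\begin{equation}\label{eq:tail}
  \E[\rho;\,Z\ge1,\,U>n/2]
  \le\frac1{u_n(1)}\sum_{n/2<i\le n}P(|T|=i)\,u_{n-i}(0)=O(n^{-1/2}),
\end{equation}
where we used $u_j(0)\le C(j+1)^{-1/2}$. Since $P(Z\ge1)\sim1/\mu$ and
$n^{-1/2}=O(1/\mu)$, the first claim follows.

Now let $g=o(\sqrt n)$, so that \eqref{eq:tail} is $o(1/\mu)$. We have $\E U=g$ and
$\E Z=1$. Given $Z\ge1$, the means of $U$ and $Z$ are thus $O(g^2)=o(n)$ and
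$O(g)=o(\sqrt n)$. By the local limit theorem, the bounded variable
$\rho\,\mathbf 1\{U\le n/2\}$ tends to $1$ in conditional probability.

If $pg\to\infty$, then (F2) shows that $p(Z-1)\to\infty$, and hence
$\omega(Z)p/q\to1$, in conditional probability. Bounded convergence in
\eqref{eq:waste} gives the asymptotic formula.

If $pg$ is bounded, then $\omega(Z)\ge pq^g\binom g2\ge cpg^2$ on $\{Z\ge g\}$. By
(F2), $P(Z\ge g,\,\rho\ge\frac12)\ge c/g$. This gives the last claim.
\end{proof}

\begin{lemma}[Saved nodes]\label{le:saved}
If $g=o(\sqrt n)$, then $\E_nS=o(npg)$. If also $pg\to\infty$, then
$\E_nS\sim\frac56\mu g$.
\end{lemma}

\begin{proof}
Let $k=\lfloor yg\rfloor$ with $y\in(0,1]$ fixed. We have
$\hat P(Z_k=z)=zP(Z_k=z)$. By (F2), $Z_k/\mu_k$ therefore converges under $\hat P$
to the law with density $se^{-s}$, which has mean $2$. By (F4), the same holds under
$P_n$. Lemma~\ref{le:spine} gives $\limsup\E_nZ_k/\mu_k\le2$. Hence the means
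converge, and $Z_k/g$ is uniformly integrable under $P_n$.

Take $y=1$. Since $S\le U\mathbf 1_\Gamma$, we have $\E_nS\le p\,\E_n[UZ]$. The
ratio $U/n$ is at most $1$, and tends to $0$ in probability because
$\E_nU=O(g^2)$. Uniform integrability gives $\E_n[UZ]=o(ng)$, which proves the
first claim.

Now let $pg\to\infty$ and $y<1$, and work under $\hat P$. Given the tree down to
level $k$, the position $J$ of the spine on level $k$ is uniform on
$\{1,\dots,Z_k\}$. So $J/\mu_k$ converges to a standard exponential variable. Given
also $J$, the other nodes of level $k$ are roots of independent copies of $T$. By
(F2), each of these contains a goal with probability
\[
  \pi=\E\big[1-q^{Z_{g-k}}\big]\sim1/\mu_{g-k}.
\]
The number of level-$g$ descendants of the spine node has the size-biased law of
$Z_{g-k}$. It is of order $g$, so they include a goal with probability tending to
$1$.

With probability tending to $1$, then, $\Gamma$ holds and $R_k$ is the minimum of
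$J$ and an independent geometric variable with parameter $\pi$. Thus $R_k/\mu$
converges to an exponential variable with rate $\frac1y+\frac1{1-y}$, that is, with
mean $y(1-y)$. By (F4), the same holds under $P_n$. Since $R_k\le Z_k$, uniform
integrability gives
\[
  \E_n[Z_k-R_k;\,\Gamma]/\mu\to2y-y(1-y)=y+y^2 .
\]
The left-hand side is bounded uniformly in $y$, by Lemma~\ref{le:spine}. Its
integral over $y\in(0,1)$ is $\E_nS/(\mu g)$, which therefore tends to
$\frac12+\frac13=\frac56$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gw}(a)]
By passing to subsequences, we may assume that $pg$ tends to infinity or is
bounded. In the first case, Lemmas~\ref{le:waste} and~\ref{le:saved} give
\[
  \frac{\E_nS}{\E_nW}\sim\frac{5\mu^2gp}{6qn}=r_n .
\]
In the second case they give $\E_nS/\E_nW\to0$, so BFS wins. Here also
$r_n=O(g^2/n)\to0$, in agreement with the claim.
\end{proof}

\subsection{Goal Levels of Order $\sqrt n$}

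Assume from now on that $\sigma g/\sqrt{2n}\to x\in(0,\infty)$. We have
$\Theta_x=1-\int_0^{x/\sqrt2}L(s)\,ds$. By (F5), therefore,
\begin{equation}\label{eq:joint}
  (Z/\mu,\;1-U/n)\to(\Lambda_x,\Theta_x)\ \text{ in law},\qquad
  \E_n(Z/\mu)^2=O(1).
\end{equation}

\begin{lemma}[Limit of the runtime difference]\label{le:limit}
If $p\mu\to a\in[0,\infty)$, then $\Delta/(np\mu)\to\Phi_x(a)$.
\end{lemma}

\begin{proof}
On $\Gamma$, let $v$ be the first goal. The $n-\XD+1$ nodes from $v$ onwards in DFS
order form $K_v+1$ subtrees: $T_v$, and one for each node on the stack. Condition
on $v$ being the first goal, and on the out-degrees of the nodes before it. The
$K_v+1$ subtrees are then independent copies of $T$ under $P$, and hence
exchangeable under $P_n$. So
\[
  \E_n[n-\XD+1;\,\Gamma]=\E_n[(K_v+1)|T_v|;\,\Gamma].
\]
Condition instead on the goals and on the tree down to level $g$. The $Z$ subtrees
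rooted on level $g$ are exchangeable, so $|T_v|$ has conditional mean $(n-U)/Z$.
On $\Gamma$ we have $\XB-\XD=(n-\XD+1)-(n-U)+(Y-1)$. Combining these facts,
\[
  \Delta=\E_n\Big[(\mu-Z)\frac{n-U}Z;\,\Gamma\Big]
  +\E_n[(K_v+1-\mu)|T_v|;\,\Gamma]+\E_n[Y-1;\,\Gamma].
\]

Given the tree, each node is the first goal with probability at most $p$. The
second term is thus $o(npg)$, by Lemma~\ref{le:spine}. The third is at most
$p\,\E_nZ^2=O(pn)=o(npg)$.

Let $\lambda=-\ln q$. Then $\lambda\sim p$, because $p\to0$. Given the tree,
$\Gamma$ has probability $\lambda Z\varphi(\lambda Z)$. So the first term equals
\[
  n\lambda\mu\;\E_n\big[\varphi(\lambda Z)(1-Z/\mu)(1-U/n)\big].
\]
Trees with $Z=0$ contribute nothing here, since they have $U=n$. The integrand is
bounded in absolute value by $1+Z/\mu$, so \eqref{eq:joint} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gw}(b)]
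We find the sign of $\Delta$ at both extremes of $p\mu$, and then show that
$\Phi_x$ changes sign at most once.

\emph{Many goals.}
If $p\mu\ge1$, then Theorem~\ref{th:sgl} and \eqref{eq:joint} give
\[
  \frac{\E_nS}n\ge\frac12\E_n\Big[\frac{U-g}n\big(1-e^{-Z/\mu}\big)\Big]
  \to\frac12\E\big[(1-\Theta_x)(1-e^{-\Lambda_x})\big].
\]
The limit is positive, since $\Theta_x<1$ almost surely and $\E\Lambda_x>0$.
Lemma~\ref{le:waste} gives $\E_nW/n\le C/(p\mu)$. Hence there is an $a_1$ such that,
for large $n$, $\Delta\ge cn$ whenever $p\mu\ge a_1$. By Lemma~\ref{le:limit},
$\Phi_x(a)>0$ for $a\ge a_1$.

\emph{Rare goals.}
As $\Phi_x(0)$ does not depend on $\xi$, we may evaluate it for ordered trees,
where $\mu=g\sim x\sqrt n$. For fixed $n$, the limit of $\Delta/p$ as $p\to0$ is the
sum in (F6), with $m=n-1$, divided by the number of trees. That number is
asymptotic to $4^m/(\sqrt\pi\,m^{3/2})$. Applying Lemma~\ref{le:limit} to a
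sequence $p_n$ that tends to $0$ fast enough, we obtain
\[
  \Phi_x(0)=e^{-x^2}-2\int_1^2e^{-x^2y^2}\,dy .
\]
This has the sign of $x-x_0$.

\emph{A single crossing.}
Let $0\le a<a'$. For $y>0$, the logarithmic derivative of
$\varphi(a'y)/\varphi(ay)$ with respect to $y$ is
\[
  \frac{a'}{e^{a'y}-1}-\frac a{e^{ay}-1}<0,
\]
where the second fraction is read as $1/y$ if $a=0$. Comparing with the value at
$y=1$ yields
\[
  (1-y)\Big(\frac{\varphi(a'y)}{\varphi(a')}-\frac{\varphi(ay)}{\varphi(a)}\Big)>0
  \qquad(y\ge0,\ y\ne1).
\]
Substitute $y=\Lambda_x$, multiply by $\Theta_x$, and take expectations. Since
$\Phi_x$ is not identically zero, $P(\Theta_x>0,\,\Lambda_x\ne1)>0$. Hence
$\Phi_x(a)/\varphi(a)$ is strictly increasing in $a$. It is continuous by dominated
convergence.

For $x<x_0$, it follows that $\Phi_x$ is negative before a unique positive zero and
positive after it. For $x=x_0$ it is positive on $(0,\infty)$, and for $x>x_0$ on
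$[0,\infty)$. Every subsequence has a further subsequence along which $p\mu$
converges in $[0,\infty]$. Lemma~\ref{le:limit} gives the claimed sign of $\Delta$
when the limit is finite, and the first step gives it when the limit is infinite.

The last statement of the theorem follows from (a) and (b) by passing to
subsequences, since $p\mu\to\infty$ for fixed $p$.
\end{proof}

\paragraph{Discussion}
The exponent $1/3$ can be read off from Lemmas~\ref{le:waste} and~\ref{le:saved}.
For fixed $p$ and $g=o(\sqrt n)$, DFS saves on average five sixths of the roughly
$\sigma^2g^2/2$ nodes above the goal level. It passes about $q/p$ non-goals on that
level, at an average cost of about $2n/(\sigma^2g)$ nodes each. The two effects
balance when $g^3$ is of order $n$.

\section{Summary and Outlook}\label{sec:end}

\paragraph{Summary}
We have extended the decision boundary of \citet{EH} to multiple goal levels, to
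randomly wired graphs with redundant paths, and to random trees of a given size.
The results concern the true expected runtimes. They are exact for one goal level
in randomly wired graphs, correct up to constant factors for multiple goal levels
in $(b,\beta)$-graphs, and asymptotically sharp for the boundary in random trees.

\paragraph{Open problems}
Our graph results need layers and random wiring, so they do not cover the grammar
problems or the N-puzzle studied by \citet{EH}. The constant in
Corollary~\ref{co:mgl} has not been optimised. Theorem~\ref{th:gw} does not treat
bounded $g$, or the levels $g\gg\sqrt n$, which are empty with high probability. It
is also asymptotic: for general $p$, we do not know whether the threshold level is
unique for every finite $n$, as \citet{DMZ} proved for one target in ordered trees.

\appendix
\section{List of notation}

\begin{tabular}{lp{0.72\textwidth}}
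$D$, $N$, $Z_k$ & Depth, number of nodes, size of level $k$\\
$p_k$, $q_k$, $\lambda_k$ & Goal probability on level $k$, $1-p_k$, $-\ln q_k$\\
$\Gamma$ & Event that a goal exists\\
$\tB$, $\tD$ & Expected runtimes given $\Gamma$\\
$U$, $Z$, $V$ & Numbers of nodes above, on and below the goal level $g$\\
$Y$, $R_k$ & Positions of the first goal and of the first goal ancestor on level $k$\\
$S$, $W$ & Numbers of nodes saved and wasted by DFS\\
$b$, $\beta$ & Local and global branching factors\\
$Q$, $\ell$ & Failure probability and expected length of the first descent\\
$\bar g$, $h$ & Effective goal level, and least $j$ with $H_j\le1$\\
$P_n$, $\hat P$ & Size-conditioned and size-biased Galton--Watson laws\\
$\sigma^2$, $\mu$ & Offspring variance, and $\sigma^2g/2$\\
$T_v$, $K_v$ & Subtree of $v$, and size of the DFS stack at $v$\\
$\Phi_x$ & Limit of the rescaled runtime difference
\end{tabular}

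\end{document}
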